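\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\bv}{\mathbf v}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Poi}{Poisson}

\title{Sparse Convex Optimization with Arbitrary Features on Most Supports}
\author{Claude}
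\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-accuracy guarantees for the LASSO, the Sequential LASSO and Orthogonal Matching Pursuit require well-conditioned features. We show that for \emph{every} feature matrix $X\in\R^{n\times d}$, this requirement can be removed by excluding a small fraction of the supports of size $k$. The excluded supports do not depend on the target. For least squares, our polynomial-time algorithm uses $k^5\,\mathrm{polylog}(d/\varepsilon)$ features and attains error $1.01\cdot\OPT+\varepsilon\norm{y}^2$ on every target $y$, where $\OPT$ is the best error on the remaining supports. The result extends to every smooth and strongly convex loss of the predictions.

We obtain two further results. First, any real matrix in which every $\mathrm{poly}(k,\log d,\log\Delta)$ columns are linearly independent allows efficient \emph{exact} recovery of signals with a random support of size $k$ and adversarial values of magnitude between $1$ and $\Delta$. Second, sparse linear regression with an arbitrary design and a random support admits the fast rate $\sigma^2\,\mathrm{poly}(k)/n$ in polynomial time, up to logarithms of the dimension and the signal-to-noise ratio. To our knowledge, earlier guarantees for arbitrary designs depend polynomially on the ratio of the signal to the desired error. Our algorithm is an attention-based feature selection rule driven by stochastic localization.
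\end{abstract}

\section{Introduction}

Feature selection asks for a few inputs that predict a target about as well as the best $k$ inputs do. Let $X\in\R^{n\times d}$ have columns $x_1,\dots,x_d$, and let $f:\R^n\to\R$ be a convex loss on predictions. We seek a sparse vector whose loss is close to
\begin{equation}\label{eq:problem}
 \min_{\norm{\beta}_0\le k} l(\beta),\qquad l(\beta):=f(X\beta).
\end{equation}
The basic example is least squares, $f(z)=\norm{z-y}^2$. Norms without a subscript are Euclidean.

The usual tool is $\ell_1$ regularization. In its sequential form, one keeps a set $T$ of selected features and enlarges it by solving
\begin{equation}\label{eq:lasso}
 \min_\beta\ l(\beta)+\lambda\sum_{j\notin T}|\beta_j|.
\end{equation}
Axiotis and Yasuda \cite{AY23} proved that for strictly convex objectives this rule makes the same choices as Orthogonal Matching Pursuit (OMP). It therefore reaches relative accuracy $\varepsilon$ with $O(k\kappa\log(1/\varepsilon))$ features, where $\kappa$ is the restricted condition number of $l$. Their motivating question was why such methods succeed on general inputs. An answer in terms of $\kappa$ leaves out many inputs: a single pair of nearly parallel columns makes $\kappa$ arbitrarily large.

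\subsection{Related work: prior guarantees for ill-conditioned features}

In the worst case, there is strong evidence that conditioning matters. Problem \eqref{eq:problem} is NP-hard \cite{Nat95} and hard to approximate \cite{FKT15}, and restricted eigenvalues appear in computational lower bounds for sparse regression \cite{ZWJ14}. Sparsity $O(k\kappa)$ is achievable \cite{AS21}, while Lin, Mirrokni and Woodruff \cite{LMW26} rule out $O(k\kappa^{1-c})$ for every $c>0$ under a form of the Small-Set Expansion Hypothesis. Preconditioning and rescaling handle several structured classes of ill-conditioned designs \cite{KKMR21,KKMR24}.

Another approach is to ask for success on most supports. The classical results of this kind assume that the columns are incoherent \cite{Tro08,CP09}. The work closest to ours is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS25}, who gave the first such result for worst-case designs. For a random support and a design of condition number up to $2^{\mathrm{poly}(d)}$, they obtain prediction error $\varepsilon$ from $\mathrm{poly}(k,\log d,1/\varepsilon)$ samples in polynomial time.

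To our knowledge, the existing guarantees for arbitrary designs are of the \emph{slow rate} type: their cost is polynomial in the ratio of the signal to the desired error. Such guarantees do not yield exact recovery, sparsity logarithmic in $1/\varepsilon$, or prediction error proportional to the noise variance. These three conclusions are what restricted strong convexity is used for.

\begin{Question}\label{q:main}
Can sparse optimization be solved to high accuracy in polynomial time for every feature matrix, on most supports and with arbitrary coefficients?
\end{Question}

\subsection{Our results}

We answer Question \ref{q:main} affirmatively, with sparsity polynomial in $k$. The support need not be uniformly random. It suffices that it is spread, in the sense used in the study of thresholds \cite{FKNP21}.

\begin{Definition}
A random set $S\subseteq[d]$ is \emph{$k$-spread} if $|S|\le k$ always and $\Pr[J\subseteq S]\le(k/d)^{|J|}$ for every $J\subseteq[d]$.
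\end{Definition}

A uniformly random set of size $k$ is $k$-spread, as is any subset that an adversary picks from it. Our algorithms do not need to know the distribution of $S$.

Fix $d\ge2$, $1\le k\le d$ and $0<\delta<1/2$. For $\Delta\ge1$ and a sufficiently large absolute constant $C$, put
\[
 h(\Delta):=\log\frac{d\log(2\Delta)}{\delta},\qquad
 m(\Delta):=C\,\delta^{-11}k^5\log^2(2\Delta)\,h(\Delta)^3 .
\]
Running times count operations on real numbers, including square roots, exponentials, logarithms, and draws of uniform and Gaussian variables. The numerical parameters in each theorem are given to the algorithm. As with OMP, a general loss is accessed through values, gradients and minimization over subspaces.

Our first theorem concerns deterministic inputs. Write $l_{\min}:=\min_{\beta\in\R^d}l(\beta)$.

\begin{Theorem}[Sparse convex optimization]\label{thm:convex}
For every $X\in\R^{n\times d}$ and $\varepsilon\in(0,1)$, there is a family $\cS$ of subsets of $[d]$ of size at most $k$ with the following properties.
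\begin{itemize}
\item Every $k$-spread set belongs to $\cS$ with probability at least $1-\delta$. In particular, $\cS$ contains all but a $\delta$ fraction of the sets of size $k$.
\item Let $f$ be any $\mu$-strongly convex and $L$-smooth function, let $\gamma\in(0,1]$, and let $\OPT$ be the minimum of $l(\beta)=f(X\beta)$ over vectors supported on a member of $\cS$. An algorithm running in time $\mathrm{poly}(n,d,1/\delta,\log(1/\varepsilon))$ returns $\tilde\beta$ with
\[
 \norm{\tilde\beta}_0\le m(2k/\varepsilon)+O\Big(\frac{L}{\mu}\cdot\frac{k^2h(2k/\varepsilon)}{\gamma\delta^3}\Big)
\]
that satisfies, with probability at least $1/2$,
\[
 l(\tilde\beta)\le\OPT+\gamma\,(\OPT-l_{\min})+\varepsilon\,(l(0)-l_{\min}).
\]
\end{itemize}
\end{Theorem}
\begin{proof}
See Appendix \ref{sec:omp}, which builds on Sections \ref{sec:core} and \ref{sec:range}.
\end{proof}

No property of $X$ other than its size enters these bounds. The ratio $L/\mu$ belongs to $f$ alone and equals $1$ for least squares, where the conclusion gives $\norm{X\tilde\beta-y}^2\le(1+\gamma)\OPT+\varepsilon\norm y^2$. Keeping the best of $r$ runs lowers the failure probability to $2^{-r}$.

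Without noise, and with a known range for the coefficients, the error can be made exactly zero.

\begin{Theorem}[Exact recovery]\label{thm:exact}
Let $X\in\R^{n\times d}$ be arbitrary and let $S$ be $k$-spread. After seeing $S$, an adversary chooses $\beta$ supported on $S$, with nonzero entries of magnitude in $[1,\Delta]$. Given $X$ and $y=X\beta$, an algorithm running in time $\mathrm{poly}(n,d,1/\delta,\log(2\Delta))$ finds, with probability at least $1-\delta$, a vector $\tilde\beta$ with
\[
 X\tilde\beta=y,\qquad \norm{\tilde\beta}_0\le m(\Delta).
\]
If every set of at most $m(\Delta)+1$ columns is linearly independent, then $\tilde\beta=\beta$ on this event.
\end{Theorem}
\begin{proof}
See Section \ref{sec:selection}.
\end{proof}

Thus linear independence, with no quantitative bound, can replace the restricted isometry property on random supports. In coding terms, every real linear code of length $d$ and distance $D$ can be decoded efficiently from $D^{1/5}/\mathrm{polylog}(d\Delta)$ errors with random locations and adversarial magnitudes in $[1,\Delta]$. Over finite fields the analogous task is believed to be hard even for random codes.

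Both theorems rest on Algorithm \ref{alg:main}. It works with \emph{atoms}, which are pairs $a=(j,c)$ of a column index and a coefficient from a geometric grid $\cC$. We write $\cA=[d]\times\cC$ and $x_a:=c\,x_j$. The grid and the parameters $p,\theta,\rho,H,R$ are specified in Section \ref{sec:core}, and $M^+$ denotes the pseudoinverse of $M$.

\begin{algorithm}[ht]
\caption{Stochastic Attention.}\label{alg:main}
\begin{algorithmic}[1]
\Function{StochasticAttention}{features $X$, target $y$, sparsity $k$, range $\Delta$, noise level $\sigma$, $\delta$}
\State Draw independent $N_a\sim\Poi(p)$ and set $\tilde y\gets y+\sum_{a\in\cA}N_ax_a$ \Comment{decoys}
\State Set $w_0(a)\gets p$ and $V_0(a)\gets0$ for all $a\in\cA$
\For{$t=1$ to $R$}
 \State $\cA_t\gets\{a: w_{t-1}(a)\ge\theta,\ V_{t-1}(a)\le H-1\}$ \Comment{active atoms}
 \State $M_t\gets\sum_{a\in\cA_t}w_{t-1}(a)\,x_ax_a^\top$
 \State Compute $B_t\in\R^{n\times n}$ with $B_t^\top B_t=\theta\,(M_t+\rho I)^+$ by a fixed deterministic rule
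 \State $Y_t\gets B_t\tilde y+g_t$ for a fresh $g_t\sim\mathcal N(0,I_n)$
 \State Set $v_t(a)\gets B_tx_a$ for $a\in\cA_t$, and $v_t(a)\gets0$ otherwise
 \State $w_t(a)\gets w_{t-1}(a)\exp\big(\ip{Y_t}{v_t(a)}-\tfrac12\norm{v_t(a)}^2\big)$ for all $a$
 \State $V_t(a)\gets V_{t-1}(a)+\norm{v_t(a)}^2$ for all $a$
\EndFor
\State Draw $t\in[R]$ uniformly and set $\omega_j\gets\sum_{c:(j,c)\in\cA_t}c^2\,w_{t-1}(j,c)$
\State \Return a volume sample $T$ with weights $\omega$ and parameter $\rho$ (Definition \ref{def:volume})
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsubsection{Techniques}

It is natural to try to iterate a slow rate guarantee: select features that explain most of the target, project them out, and repeat. The difficulty is that the selected features depend on $S$. Conditioned on them, $S$ may be far from spread, and the second step faces what could be a worst-case instance. We therefore control how the algorithm learns about $S$.

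\paragraph{Keeping the posterior close to a product.}
Suppose first that the target is the sum of a Poisson collection of atoms, with $\nu$ atoms in expectation. The algorithm reads it only through the noisy observations $Y_t$. The likelihood of a collection is a product of one factor per atom, which is what $w_t(a)$ records, times an interaction term. The matrix $B_t$ whitens the atoms under their current weights. We show that the interaction is then negligible on average up to a total observation time $\tau=R\theta$ of about $1/(\nu\log d)$, whatever the geometry of the atoms. Consequently the true atoms stay active.

\paragraph{Forcing the dimension down.}
Whitening also makes the algorithm gain information at a rate proportional to the effective dimension $\tr(M_t(M_t+\rho I)^+)$. Only about $\nu\log d$ information is available, so the average effective dimension is at most about $\nu\log d/\tau$. The true atoms therefore lie near a subspace of dimension about $\nu^2\log^2d$, and volume sampling finds columns that nearly span them.

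\paragraph{Adversarial coefficients.}
An adversary can encode $S$ in the coefficients, so the signal need not resemble a product distribution. The algorithm repairs this by adding random decoy atoms to its own target and then forgetting them. A second moment calculation shows that the rounded signal and the decoys together are close to a Poisson collection. The Gaussian noise hides the rounding error. A coarse grid suffices for this, even for exact recovery, because the algorithm learns only a logarithmic amount about each atom.

\subsubsection{Connections to attention mechanisms}

Sequential Attention \cite{YBCFFM23,AY23} multiplies each feature by a trainable weight and uses the weights to choose features. Algorithm \ref{alg:main} has the same structure. We have $M_t=X\diag(\omega)X^\top$, and for $\rho>0$ the vector $\rho(M_t+\rho I)^{-1}\tilde y$ is the residual of
\[
 \min_\beta\ \norm{\tilde y-X(\sqrt\omega\odot\beta)}^2+\rho\norm\beta^2,
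\]
where $\odot$ is the entrywise product. This is the objective of those works with the attention weights held fixed. The logit $\log w_t(a)$ moves by a multiple of the correlation of $x_a$ with this residual, plus noise and a variance correction. The total weight stays nearly constant, so the weights behave like a softmax of the logits.

\subsubsection{Applications to sparse linear regression}

\begin{Theorem}[Fast rate for every design]\label{thm:regression}
Let $X\in\R^{n\times d}$ be arbitrary, let $\sigma>0$ and $\Lambda\ge1$, and let $S$ be $k$-spread. After seeing $S$, an adversary chooses $\beta$ supported on $S$ with $\norm{X\beta}\le\Lambda\sigma$. Let $y=X\beta+\sigma g$ for an independent $g\sim\mathcal N(0,I_n)$. An algorithm running in time $\mathrm{poly}(n,d,1/\delta,\log(2\Lambda))$ returns an $m(k\Lambda)$-sparse vector $\hat\beta$ such that, with probability at least $1-\delta$,
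\[
 \frac1n\norm{X\hat\beta-X\beta}^2=O\Big(\frac{\sigma^2\,m(k\Lambda)\log d}{n}\Big).
\]
\end{Theorem}
\begin{proof}
See Appendix \ref{sec:gaussian}.
\end{proof}

For constant $\delta$, this is within a factor $k^4\,\mathrm{polylog}(d\Lambda)$ of the rate $\sigma^2k\log d/n$ attained by exhaustive search.

\subsection{Related work: localization and planting}

Our weight process is a discrete, unnormalized version of Eldan's stochastic localization with inverse covariance control \cite{Eld13}. Trading entropy for small covariance is the theme of \cite{Eld20}, and the description by Gaussian observations is that of \cite{EM22}. Here the process runs on single atoms, which makes it efficient, and we prove that it also tracks their sums. Reweighted ridge regression has long been used for sparse recovery \cite{GR97,Tip01}. The second moment of a planted spread set appears in \cite{MNSZ22}, and hiding data among random decoys is familiar from differential privacy \cite{BBGN19}. The idea behind Section \ref{sec:range}, that an arbitrary design can be preconditioned so that signals on random supports have bounded coefficients, is due to \cite{CMS25}.

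\subsection{Open directions}

Our exponents of $k$ and $1/\delta$ are large, and we do not know whether sparsity $k\,\mathrm{polylog}(d/\varepsilon)$ is possible. We also do not know whether the dependence on $\log\Delta$ in Theorem \ref{thm:exact} can be removed, or whether the dependence on $1/\gamma$ in Theorem \ref{thm:convex} can be made logarithmic. Finally, our results concern scalar features. For the vector-valued features of \cite{AY23}, a grid of coefficients has size exponential in the group dimension, so a polynomial bound would need another idea.

\section{Preliminaries}

For $T\subseteq[d]$, let $X_T$ be the submatrix of columns indexed by $T$, and let $Q_T$ be the orthogonal projection onto the orthogonal complement of their span.

\subsection{Adaptive Gaussian observations}

Suppose $Y_t=u_t+g_t$ for $t\in[R]$, where the $g_t$ are independent standard Gaussian vectors and $u_t$ is a function of $Y_1,\dots,Y_{t-1}$. Multiplying conditional densities shows that the law $P$ of $(Y_1,\dots,Y_R)$ has density
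\begin{equation}\label{eq:density}
 \exp\Big(\sum_t\big(\ip{Y_t}{u_t}-\tfrac12\norm{u_t}^2\big)\Big)
\end{equation}
with respect to the standard Gaussian law. If $P'$ is defined in the same way from functions $u'_t$, the chain rule and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
 d_{\mathrm{TV}}(P,P')^2\le\tfrac12\mathrm{KL}(P\,\|\,P')=\tfrac14\,\E_P\sum_t\norm{u_t-u_t'}^2 .
\end{equation}

\subsection{Volume sampling}

\begin{Definition}\label{def:volume}
Let $\omega\in\R^d$ be nonnegative and let $F=X\diag(\omega)^{1/2}$. For $\rho>0$, a \emph{volume sample} is a set $T\subseteq[d]$ drawn with probability proportional to $\det(F_T^\top F_T/\rho)$, where the empty determinant is $1$. For $\rho=0$, it is any set indexing a basis of the column space of $F$.
\end{Definition}

For $\rho>0$ this is a determinantal point process. It can be sampled in polynomial time one index at a time, since the conditional probabilities are ratios of determinants. The following identities are known \cite{DKM20}.

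\begin{Lemma}\label{lem:volume}
Let $M=FF^\top$. Then $\E|T|=\tr(M(M+\rho I)^+)$. If $\rho>0$, then $\E\norm{Q_Tx}^2=\rho\,x^\top(M+\rho I)^{-1}x$ for every $x\in\R^n$.
\end{Lemma}
\begin{proof}
For $\rho=0$, both sides of the first identity equal the rank of $M$. For $\rho>0$, we have $\sum_Ts^{|T|}\det(F_T^\top F_T/\rho)=\det(I+sM/\rho)$, and the logarithmic derivative at $s=1$ gives the first identity. Now take $s=1$ and append $x$ as a column of $F$. Sets of positive probability have the same span in $F$ and in $X$, so the left side is multiplied by $1+\E\norm{Q_Tx}^2/\rho$. The right side is multiplied by $1+x^\top(M+\rho I)^{-1}x$.
\end{proof}

\section{Guarantees for Stochastic Attention}\label{sec:core}

In this section $\delta\le1/20$, $\Delta\ge1$ and $\sigma\ge0$ are fixed. Let
\[
 H=C_0\,h(\Delta),\qquad \eta=\frac{\delta}{\sqrt{kH}},\qquad
 \cC=\big\{\pm(1+\eta)^i:0\le i\le\lceil\log_{1+\eta}\Delta\rceil\big\},
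\]
so that $K:=|\cC|=O(\sqrt{kH}\log(2\Delta)/\delta)$. The remaining parameters are
\[
 p=\frac{k^2}{\delta^2d},\qquad \nu=p|\cA|=\frac{k^2K}{\delta^2},\qquad
 \tau=\frac{\delta^3}{\nu H},\qquad R=d,\qquad \theta=\frac\tau R,\qquad \rho=\frac{\tau\sigma^2}{\delta^2}.
\]
We choose the absolute constant $C_0$ so large that $H\ge2$ and
\begin{equation}\label{eq:H}
 \nu H\sqrt{2dK}\;e^{-(H-1)/8}\le\delta^2 .
\end{equation}
This is possible because the factor before the exponential is bounded by a fixed polynomial in $H$, $d$, $\log(2\Delta)$ and $1/\delta$. Our goal is the following theorem.

\begin{Theorem}\label{thm:core}
Let $X$ be arbitrary and let $S$ be $k$-spread. Let $\beta$ and $y$ be any functions of $S$ such that $\supp\beta\subseteq S$, the nonzero entries of $\beta$ have magnitude in $[1,\Delta]$, and $\norm{y-X\beta}\le\sigma$. With probability at least $1-13\delta$, the output of Algorithm \ref{alg:main} satisfies
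\[
 |T|\le\frac{\nu^2H^2}{\delta^5}=O\Big(\frac{k^5H^3\log^2(2\Delta)}{\delta^{11}}\Big),
 \qquad
 \sum_j\beta_j^2\norm{Q_Tx_j}^2\le\frac{4kH\sigma^2}{\delta^3}.
\]
\end{Theorem}

Randomized adversaries are covered by conditioning on their private randomness.

Call $(Y_1,\dots,Y_R)$ the \emph{transcript}. The quantities $w_{t-1},\cA_t,M_t,B_t,v_t$ are functions of $Y_1,\dots,Y_{t-1}$, and these functions do not involve $\tilde y$. An inactive atom keeps its values of $w$ and $V$, so $\cA_1\supseteq\dots\supseteq\cA_R$. The nonzero eigenvalues of $B_tM_tB_t^\top$ are those of $\theta M_t(M_t+\rho I)^+$. Hence
\begin{equation}\label{eq:white}
 \sum_aw_{t-1}(a)\,v_t(a)v_t(a)^\top=B_tM_tB_t^\top\preceq\theta I .
\end{equation}
Active atoms have weight at least $\theta$, so $\norm{v_t(a)}\le1$ for all $a$ and $t$. It follows that the concatenation $\bv(a):=(v_1(a),\dots,v_R(a))$ satisfies $\norm{\bv(a)}^2=V_R(a)\le H$.

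We track four functions of the transcript:
\[
 Z=\sum_aw_R(a),\qquad b=\sum_{a\notin\cA_R}w_R(a),\qquad U=\sum_aw_R(a)\bv(a),\qquad
 \cE=\sum_{t,a}w_{t-1}(a)\norm{v_t(a)}^2 .
\]
Taking traces in \eqref{eq:white} gives
\begin{equation}\label{eq:dimension}
 \frac{\cE}{\tau}=\frac1R\sum_t\tr\big(M_t(M_t+\rho I)^+\big).
\end{equation}
Let $\cG$ be the event that
\[
 |Z-\nu|\le\delta,\qquad b\le2\delta/H,\qquad\norm U^2\le\delta,\qquad\cE\le\nu H/\delta .
\]

\subsection{The process without a signal}

Let $P_0$ be the law of the transcript when $\tilde y=0$, and let $\E_0$ denote expectation under it. The $Y_t$ are then independent standard Gaussian vectors, and each $w_t(a)$ is a positive, square integrable martingale with mean $p$.

\begin{Lemma}[Variance]\label{lem:variance}
Let $(z_a)_{a\in\cA}$ be vectors determined by $Y_1,\dots,Y_{t-1}$. Then
\[
 \E_0\Big[\Big\lVert\sum_a\big(w_t(a)-w_{t-1}(a)\big)z_a\Big\rVert^2\ \Big|\ Y_1,\dots,Y_{t-1}\Big]
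 \le2\theta\sum_aw_{t-1}(a)\norm{z_a}^2 .
\]
\end{Lemma}
\begin{proof}
Write $w_a=w_{t-1}(a)$, $D=\diag(w_a)$ and $\Gamma_{aa'}=\ip{v_t(a)}{v_t(a')}$. By the Gaussian moment generating function, the left side equals
\[
 \sum_{a,a'}w_aw_{a'}\ip{z_a}{z_{a'}}\big(e^{\Gamma_{aa'}}-1\big).
\]
Inequality \eqref{eq:white} is equivalent to $\Gamma\preceq\theta D^{-1}$. Since $\Gamma\succeq0$ has diagonal entries at most $1$, the Schur product theorem gives, for its entrywise powers,
\[
 \Gamma^{\odot r}\preceq(\theta D^{-1})\odot\Gamma^{\odot(r-1)}\preceq\theta D^{-1}\qquad(r\ge1).
\]
Summing with coefficients $1/r!$ shows that the matrix $(e^{\Gamma_{aa'}}-1)$ is at most $(e-1)\theta D^{-1}$ in the semidefinite order. Apply this to each coordinate of the vectors $w_az_a$.
\end{proof}

\begin{Lemma}\label{lem:null}
$P_0(\cG)\ge1-4\delta$.
\end{Lemma}
\begin{proof}
Martingale increments are orthogonal, so Lemma \ref{lem:variance} with $z_a=1$ gives $\E_0(Z-\nu)^2\le2\tau\nu=2\delta^3/H$. Thus $|Z-\nu|\le\delta$ except with probability $\delta$.

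Since $v_t(a)$ is determined before round $t$, the martingale property gives
\[
 \E_0\cE=\sum_a\E_0\big[w_R(a)V_R(a)\big]\le\nu H .
\]
Thus $\cE\le\nu H/\delta$ except with probability $\delta$.

Next fix $t$. The block $U_t=\sum_aw_R(a)v_t(a)$ of $U$ is the last value of the martingale $\sum_aw_r(a)v_t(a)$, indexed by $r=t-1,\dots,R$. By $\Gamma\preceq\theta D^{-1}$, the first value has squared norm at most $\theta\sum_aw_{t-1}(a)$. Applying Lemma \ref{lem:variance} to each increment yields
\[
 \E_0\norm{U_t}^2\le\theta\nu+2\theta\sum_{r=t}^R\E_0\sum_aw_{r-1}(a)\norm{v_t(a)}^2
 \le\theta\nu+2\tau\,\E_0\sum_aw_{t-1}(a)\norm{v_t(a)}^2 .
\]
Summing over $t$ gives $\E_0\norm U^2\le\tau\nu+2\tau\nu H\le3\delta^3$. Thus $\norm U^2\le\delta$ except with probability $3\delta^2\le\delta$.

Finally, $w_t(a)^{1/2}e^{V_t(a)/8}$ is a martingale, because $\E\exp(\frac12\ip gv-\frac18\norm v^2)=1$ for a standard Gaussian $g$. Hence, except with probability $\delta$,
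\[
 \Phi:=\sum_aw_R(a)^{1/2}e^{V_R(a)/8}\le dK\sqrt p/\delta .
\]
An atom outside $\cA_R$ has $w_R(a)<\theta$ or $V_R(a)>H-1$, and every atom has $w_R(a)\le Z$. When the bounds on $Z$ and $\Phi$ hold, we have $Z\le2\nu$, and so
\[
 b\le\theta dK+\sqrt Z\,\Phi\,e^{-(H-1)/8}
 \le\tau K+\frac{\nu\sqrt{2dK}}{\delta}e^{-(H-1)/8}\le\frac{2\delta}H .
\]
The last step uses $\tau K=\delta^5/(k^2H)$ and \eqref{eq:H}.
\end{proof}

\subsection{Poisson signals}

The next lemma is the central step. It shows that the properties of the run without a signal force every atom of a Poisson signal to survive.

\begin{Lemma}[Survival]\label{lem:survival}
Let $N=(N_a)_{a\in\cA}$ have independent $\Poi(p)$ entries, and run the loop of Algorithm \ref{alg:main} on $\tilde y=\sum_aN_ax_a$. With probability at least $1-8\delta$, the event $\cG$ holds and $\supp N\subseteq\cA_R$.
\end{Lemma}
\begin{proof}
Fix $N$. On transcripts with $\supp N\subseteq\cA_R$, we have $B_t\tilde y=\sum_aN_av_t(a)$ for every $t$. On these transcripts, the density \eqref{eq:density} with respect to $P_0$ equals
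\[
 e^{-\Psi(N)}\prod_a\Big(\frac{w_R(a)}p\Big)^{N_a},\qquad
 \Psi(N):=\frac12\Big\lVert\sum_aN_a\bv(a)\Big\rVert^2-\frac12\sum_aN_a\norm{\bv(a)}^2 .
\]
The probability of $N$ is $e^{-\nu}\prod_ap^{N_a}/N_a!$. Therefore the probability in the lemma is exactly
\[
 \E_0\Big[\mathbf 1_{\cG}\,e^{-\nu}\sum_{N:\,\supp N\subseteq\cA_R}e^{-\Psi(N)}\prod_a\frac{w_R(a)^{N_a}}{N_a!}\Big]
 =\E_0\Big[\mathbf 1_{\cG}\,e^{Z-b-\nu}\;\E_{N'}e^{-\Psi(N')}\Big].
\]
Here, given the transcript, the entries of $N'$ are independent, with $N'_a\sim\Poi(w_R(a))$ for $a\in\cA_R$ and $N'_a=0$ otherwise.

A Poisson variable has variance equal to its mean. Hence on $\cG$,
\[
 \E_{N'}\Psi(N')=\frac12\Big\lVert\sum_{a\in\cA_R}w_R(a)\bv(a)\Big\rVert^2
 \le\frac12\big(\norm U+b\sqrt H\big)^2\le\norm U^2+b^2H\le2\delta .
\]
Also $Z-b-\nu\ge-2\delta$ on $\cG$. By Jensen's inequality and Lemma \ref{lem:null}, the probability is at least $(1-4\delta)e^{-4\delta}\ge1-8\delta$.
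\end{proof}

\subsection{Decoys}

\begin{Lemma}[Decoys hide the coefficients]\label{lem:decoy}
Let $\cC$ be any finite set and let $S$ be $k$-spread. Let $A\subseteq S\times\cC$ be a random set, depending arbitrarily on $S$, with at most one element for each $j\in S$. Independently, let $N$ have i.i.d.\ $\Poi(p)$ entries indexed by $[d]\times\cC$, where $p=k^2/(\delta^2d)$. Then $d_{\mathrm{TV}}(N+\mathbf 1_A,N)\le\delta$.
\end{Lemma}
\begin{proof}
For fixed $A$, the density of $N+\mathbf 1_A$ with respect to the law of $N$ is $\prod_{a\in A}(N_a/p)$. Let $(S',A')$ be an independent copy of $(S,A)$. Since $\E N_a=p$ and $\E N_a^2=p^2+p$, the density averaged over $A$ has second moment
\[
 \E(1+1/p)^{|A\cap A'|}\le\E(1+1/p)^{|S\cap S'|}
 =\E_S\sum_{J\subseteq S}\frac{\Pr[J\subseteq S']}{p^{|J|}}
 \le\Big(1+\frac k{pd}\Big)^k\le e^{\delta^2}.
\]
By Cauchy--Schwarz, the total variation distance is at most $\frac12(e^{\delta^2}-1)^{1/2}\le\delta$.
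\end{proof}

\subsection{Selection of features}\label{sec:selection}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Let $\cH$ be the event that $\cE\le\nu H/\delta$ and that, for every $j\in\supp\beta$,
\begin{equation}\label{eq:energy}
 \sum_{t=1}^R\beta_j^2\norm{B_tx_j}^2\le4H\qquad\text{and}\qquad \cA_R\text{ contains an atom of column }j .
\end{equation}
This event depends only on $\beta$ and the transcript. We first show that $\Pr[\cH]\ge1-11\delta$.

\emph{The rounded signal.}
For the analysis only, round each nonzero $\beta_j$ independently to one of its neighboring grid points $c_j\in\cC$ so that $\E c_j=\beta_j$. Put $c_j=0$ elsewhere. Then $|c_j-\beta_j|\le\eta|\beta_j|$ and $|\beta_j|\le2|c_j|$. Let $A=\{(j,c_j):j\in\supp\beta\}$, and consider the run on
\[
 y^\circ=Xc+\sum_aN_ax_a=\sum_a(N+\mathbf 1_A)_a\,x_a
\]
in place of $\tilde y$. By Lemmas \ref{lem:survival} and \ref{lem:decoy}, this run satisfies $\cG$ and $A\subseteq\cA_R$ with probability at least $1-9\delta$. For an atom $(j,c_j)\in\cA_R$ we have $\sum_tc_j^2\norm{B_tx_j}^2=V_R(j,c_j)\le H$. So the rounded run satisfies $\cH$ with probability at least $1-9\delta$.

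\emph{The actual signal.}
Fix $S$, $N$ and $c$. Let $P$ and $P^\circ$ be the laws of the transcript on $\tilde y$ and $y^\circ$. Call round $t$ \emph{safe} if $\sum_{r\le t}\beta_j^2\norm{B_rx_j}^2\le4H$ for all $j$. Whether round $t$ is safe is determined by $Y_1,\dots,Y_{t-1}$. Let $P'$ be the law of the run that uses $y^\circ$ in safe rounds and $\tilde y$ in the others. On $\cH$ every round is safe, so the densities of $P'$ and $P^\circ$ agree there, and $P'(\cH)=P^\circ(\cH)$. By \eqref{eq:pinsker},
\[
 d_{\mathrm{TV}}(P,P')^2\le\tfrac14\,\E_P\sum_{t\text{ safe}}\norm{B_t(y-Xc)}^2 .
\]
Neither $P$ nor the definition of a safe round depends on $c$. We may therefore average over $c$ inside the sum, where independence and unbiasedness give
\[
 \E_c\norm{B_t(y-Xc)}^2\le\norm{B_t(y-X\beta)}^2+\eta^2\sum_j\beta_j^2\norm{B_tx_j}^2 .
\]
The first terms vanish if $\sigma=0$, and otherwise sum to at most $R\theta\sigma^2/\rho=\delta^2$. The second terms sum over safe rounds to at most $4kH\eta^2=4\delta^2$. Hence $\E_c\,d_{\mathrm{TV}}(P,P')\le2\delta$. Averaging over $S$ and $N$ gives $\Pr[\cH]\ge1-11\delta$ for the actual run.

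\emph{The output.}
Fix $\beta$ and a transcript satisfying $\cH$. By Lemma \ref{lem:volume} and \eqref{eq:dimension},
\[
 \E|T|=\cE/\tau\le\nu^2H^2/\delta^4 .
\]
If $\sigma>0$, the same lemma and \eqref{eq:energy} give
\[
 \E\sum_j\beta_j^2\norm{Q_Tx_j}^2=\frac\rho\tau\sum_j\sum_t\beta_j^2\norm{B_tx_j}^2\le\frac{4kH\sigma^2}{\delta^2}.
\]
If $\sigma=0$, then \eqref{eq:energy} gives $\omega_j>0$ for every $j\in\supp\beta$, whichever round is drawn. So $Q_Tx_j=0$ for these $j$. Markov's inequality for the two quantities costs at most a further $2\delta$ and completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Apply Theorem \ref{thm:core} with $\sigma=0$ and with $\delta/20$ in place of $\delta$. With probability at least $1-\delta$, we have $|T|\le m(\Delta)$, and the span of $X_T$ contains $x_j$ for every $j\in\supp\beta$. Solving a linear system on $T$ gives $\tilde\beta$. Under the independence assumption, $x_j$ can lie in this span only if $j\in T$, and the system has a unique solution. Hence $\tilde\beta=\beta$. The algorithm performs $d$ rounds of linear algebra on $dK$ atoms, which gives the running time.
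\end{proof}

\section{Arbitrary coefficients}\label{sec:range}

When columns nearly cancel, $\beta$ can be arbitrarily large compared with $X\beta$. We show that this does not happen on most supports once a random set of columns is projected out and the others are normalized.

\begin{Lemma}[Normalization]\label{lem:normalize}
For $\delta\le1/20$, one can sample a set $T_0\subseteq[d]$ with $\E|T_0|=O(k^4/\delta^5)$ such that the following holds. For every $X$ and every $k$-spread set $S$ independent of $T_0$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:normalize}
 |\beta_j|\,\norm{Q_{T_0}x_j}\le\norm{X\beta}\qquad\text{for all $j$ and all $\beta$ supported on $S$.}
\end{equation}
\end{Lemma}
\begin{proof}
Let $p=k^2/(\delta^2d)$ and $r=\lceil k^2/\delta^3\rceil$. Let $J_0,\dots,J_r$ be independent sets, each the support of $d$ independent $\Poi(p)$ variables. Put $T_0=J_1\cup\dots\cup J_r$, so that $\E|T_0|\le rpd$.

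Call a set $J$ \emph{good} if $\norm{Q_{T_0}x_j}\le\norm{Q_{J\setminus\{j\}}x_j}$ for every $j\in J$. For fixed $j$, the distances $D_i=\norm{Q_{J_i\setminus\{j\}}x_j}$, $0\le i\le r$, are i.i.d.\ and independent of the event $j\in J_0$. If $\norm{Q_{T_0}x_j}>D_0$, then $D_0$ is strictly smaller than all the other $D_i$. This has probability at most $1/(r+1)$. By a union bound, $J_0$ is good except with probability $pd/(r+1)\le\delta$.

By Lemma \ref{lem:decoy} with $|\cC|=1$, the set $S\cup J_0$ is good except with probability $2\delta$. Subsets of good sets are good, so the same holds for $S$. Finally, for $j\in S$ and $\beta$ supported on $S$,
\[
 |\beta_j|\,\norm{Q_{S\setminus\{j\}}x_j}=\norm{Q_{S\setminus\{j\}}X\beta}\le\norm{X\beta}.\qedhere
\]
\end{proof}

Lemma \ref{lem:normalize} bounds a weighted $\ell_1$ norm of $\beta$ by the size of the \emph{signal}, which is enough for a slow rate. Algorithm \ref{alg:main} improves this to a bound by the size of the \emph{noise}.

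\begin{Theorem}\label{thm:select}
Fix $\Lambda\ge1$ and $0<\delta<1/2$. There is an algorithm that takes $X$, $y$ and $\sigma>0$, runs in time $\mathrm{poly}(n,d,1/\delta,\log(2\Lambda))$, and always returns a set $T$ of size $O(\delta^{-11}k^5\log^2(2k\Lambda)\,h(k\Lambda)^3)$, with the following guarantee. Let $S$ be $k$-spread, and let $(\beta,y,\sigma)$ be any function of $S$ with
\begin{equation}\label{eq:admissible}
 \supp\beta\subseteq S,\qquad\norm{y-X\beta}\le\sigma,\qquad\norm{X\beta}\le\Lambda\sigma .
\end{equation}
Then, for an absolute constant $C_1$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:l1}
 \sum_j|\beta_j|\,\norm{Q_Tx_j}\le C_1k\sigma\sqrt{h(k\Lambda)/\delta^3}.
\end{equation}
\end{Theorem}
\begin{proof}
We prove the result with failure probability $16\delta$ for $\delta\le1/20$. Replacing $\delta$ by $\delta/32$ then gives the statement.

Sample $T_0$ as in Lemma \ref{lem:normalize}. Let $\bar X$ have columns $\bar x_j=Q_{T_0}x_j/\norm{Q_{T_0}x_j}$, with $\bar x_j=0$ if the denominator vanishes. Run Algorithm \ref{alg:main} on $\bar X$ and $\bar y=(k/\sigma)Q_{T_0}y$, with range $k\Lambda$ and noise level $2k$, to obtain $T_1$. Return $T=T_0\cup T_1$, or the empty set if $T$ exceeds the stated size.

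Let $\bar\beta_j=(k/\sigma)\beta_j\norm{Q_{T_0}x_j}$, so that $\norm{\bar y-\bar X\bar\beta}\le k$. Obtain $\beta'$ from $\bar\beta$ by setting the entries of magnitude less than $1$ to zero. Then $\norm{\bar y-\bar X\beta'}\le2k$. If \eqref{eq:normalize} holds, the nonzero entries of $\beta'$ have magnitude in $[1,k\Lambda]$.

Condition on $T_0$. This fixes $\bar X$ and leaves $S$ spread. Apply Theorem \ref{thm:core} to the adversary that plays $(\beta',\bar y)$ when \eqref{eq:normalize} holds and $(0,0)$ otherwise. Except with total probability $2\delta+13\delta+\delta$, condition \eqref{eq:normalize} holds, the conclusions of Theorem \ref{thm:core} hold, and $|T_0|=O(k^4/\delta^6)$. In this case $T$ has the stated size.

Let $e_j\le1$ be the distance from $\bar x_j$ to the span of $\bar X_{T_1}$. Then $\norm{Q_Tx_j}=e_j\norm{Q_{T_0}x_j}$, and Cauchy--Schwarz gives
\[
 \sum_j|\beta_j|\,\norm{Q_Tx_j}=\frac\sigma k\sum_j|\bar\beta_j|e_j
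 \le\frac\sigma k\Big(k+\sqrt k\cdot\sqrt{4kH(2k)^2/\delta^3}\Big)
 =\sigma\big(1+4k\sqrt{H/\delta^3}\big).\qedhere
\]
\end{proof}

\appendix

\section{Guarantees for sparse convex optimization}\label{sec:omp}

We finish with OMP, started at the set $T$ of Theorem \ref{thm:select}. Put $\alpha_j=\norm{Q_Tx_j}$, and keep these numbers fixed. At each step, let $u$ minimize $f$ over the span of the selected columns, and add an index maximizing $|\ip{\nabla f(u)}{x_j}|/\alpha_j$ among those with $\alpha_j>0$. Stop if no score is positive, since $u$ then minimizes $f$ over the whole column space. There are at most $d$ steps. For strictly convex $l$, the equivalence in \cite{AY23} identifies this rule with the Sequential LASSO \eqref{eq:lasso} with penalty weights $\alpha_j$.

The next lemma is the standard analysis of greedy selection \cite{SSZ10}.

\begin{Lemma}\label{lem:omp}
Let $f$ be strongly convex and $L$-smooth, let $\beta\in\R^d$, and let $W=\sum_j\alpha_j|\beta_j|$. The prediction $u_r$ after $r\ge1$ steps satisfies $f(u_r)-l(\beta)\le2LW^2/r$.
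\end{Lemma}
\begin{proof}
The gaps $e_i=f(u_i)-l(\beta)$ do not increase, so we may assume that $e_0,\dots,e_r$ are positive. Let $s_i$ be the largest score at $u_i$. The gradient at $u_i$ is orthogonal to the selected span, which contains $u_i$ and every column with $\alpha_j=0$. By convexity,
\[
 e_i\le\ip{\nabla f(u_i)}{u_i-X\beta}\le Ws_i .
\]
For the chosen index $j$, the unit vector $Q_Tx_j/\alpha_j$ lies in the new span, and its inner product with the gradient has magnitude $s_i$. Smoothness gives
\[
 e_{i+1}\le e_i-\frac{s_i^2}{2L}\le e_i-\frac{e_i^2}{2LW^2}.
\]
Thus $1/e_{i+1}\ge1/e_i+1/(2LW^2)$, and summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Let $\Lambda=2/\varepsilon$. Define $\cS$ to consist of the sets $S$ of size at most $k$ such that, for every triple satisfying \eqref{eq:admissible}, the algorithm of Theorem \ref{thm:select} achieves \eqref{eq:l1} with probability at least $1/2$. This family does not depend on $f$. Consider an adversary that plays a violating triple whenever $S\notin\cS$. For any $k$-spread set, Theorem \ref{thm:select} gives $\frac12\Pr[S\notin\cS]\le\delta/2$. This proves the first property.

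Now fix $f$, and let $\beta^*$ attain $\OPT$. Put $G_0=l(0)-l_{\min}$ and $G_*=\OPT-l_{\min}\le G_0$. If $G_0=0$, return $0$. Otherwise, let $y$ minimize $f$ over the column space of $X$. Strong convexity gives $\frac\mu2\norm{X\beta-y}^2\le l(\beta)-l_{\min}$ for all $\beta$. Hence
\[
 \norm{X\beta^*-y}\le\sigma_*:=\sqrt{2(G_*+\varepsilon G_0)/\mu},\qquad
 \norm{X\beta^*}\le\sigma_0:=2\sqrt{2G_0/\mu},
\]
and $\sigma_0/\Lambda\le\sigma_*\le\sigma_0$.

For each $\sigma=2^{-i}\sigma_0$ with $0\le i\le\log_2\Lambda$, run the algorithm of Theorem \ref{thm:select}, followed by
\[
 r=\Big\lceil16C_1^2\cdot\frac L\mu\cdot\frac{k^2h(k\Lambda)}{\gamma\delta^3}\Big\rceil
\]
steps of OMP. Return the candidate of least loss. Every candidate has the claimed sparsity.

One of the values tried lies in $[\sigma_*,2\sigma_*]$. For this value, $(\beta^*,y,\sigma)$ satisfies \eqref{eq:admissible} for a member of $\cS$, so \eqref{eq:l1} holds with probability at least $1/2$. Lemma \ref{lem:omp} then gives
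\[
 l(\tilde\beta)-\OPT\le\frac{2LC_1^2k^2h(k\Lambda)}{r\delta^3}\cdot4\sigma_*^2
 \le\gamma(G_*+\varepsilon G_0)\le\gamma G_*+\varepsilon G_0 .\qedhere
\]
\end{proof}

\section{Guarantees for sparse linear regression}\label{sec:gaussian}

Gaussian noise has norm about $\sigma\sqrt n$, which is too large to treat as adversarial. Instead, we use it as part of the noise that Algorithm \ref{alg:main} adds anyway.

\begin{proof}[Proof of Theorem \ref{thm:regression}]
Given $y=X\beta+\sigma g$, we simulate exactly the algorithm of Theorem \ref{thm:select} on the noiseless target $X\beta$ with parameter $\sigma$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_R$, let $\bar\xi$ be their average, and set
\[
 y^{(t)}=y+\sigma\sqrt R\,(\xi_t-\bar\xi).
\]
Given $\beta$, these vectors are jointly Gaussian with mean $X\beta$. The covariance of $y^{(t)}$ and $y^{(t')}$ is $\sigma^2I+R\sigma^2(\mathbf 1_{t=t'}-1/R)I=R\sigma^2\mathbf 1_{t=t'}I$. So they are independent.

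The algorithm uses its target only to form
\[
 Y_t=B_t\Big(\frac k\sigma Q_{T_0}X\beta+z\Big)+g_t,
\]
where $z$ is the sum of the decoys. Replace $X\beta$ by $y^{(t)}$, and replace $g_t$ by a fresh centered Gaussian vector of covariance $I-Rk^2B_tQ_{T_0}B_t^\top$. This covariance is positive semidefinite, because the inner run has noise level $2k$ and hence
\[
 B_t^\top B_t\preceq\frac\theta\rho I\preceq\frac{1}{4Rk^2}I .
\]
Given $\beta$, the vector $y^{(t)}$ is independent of the earlier rounds. So the simulated $Y_t$ has the required conditional law, and the output $T$ satisfies \eqref{eq:l1} with probability at least $1-\delta/2$.

Let $\hat\beta$ be the least squares fit of $y$ on $X_T$. Then
\[
 \norm{X\hat\beta-X\beta}^2=\norm{Q_TX\beta}^2+\sigma^2\norm{(I-Q_T)g}^2 .
\]
By \eqref{eq:l1}, the first term is $O(\sigma^2k^2h(k\Lambda)/\delta^3)$. For a fixed set $T$, the quantity $\norm{(I-Q_T)g}^2$ is a $\chi^2$ variable with at most $|T|$ degrees of freedom. A union bound over all sets of size at most $m(k\Lambda)$ shows that the second term is $O(\sigma^2(m(k\Lambda)\log d+\log(1/\delta)))$ with probability at least $1-\delta/2$. Both terms are $O(\sigma^2m(k\Lambda)\log d)$, as claimed.
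\end{proof}

\end{document}
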